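# How Large Are Magic Sets for Modular Polynomials?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magic set for a polynomial on Boolean inputs is a set of variables on which it already attains its whole range. For polynomials of degree $d$ over $\mathbf Z_m^l$, the standard construction gives a bound exponential in $l$. We show that, for fixed $m$ and $d$, polynomially many variables suffice. For every $m\ge2$ and $l\ge 4d^2$ we construct a polynomial whose magic sets all have size at least $(l/8)^d$. For $m=2$ we match this with the upper bound $(14l)^d$. For a fixed prime power $m$ and fixed $d$ we prove the upper bound $l^{d+1+o(1)}$.

## 1. This paper

- Ranges of low-degree polynomials modulo $m$ on the Boolean cube.
- Polynomials that need many variables to attain their range.
- Upper bounds showing how close these examples are to the worst case.

## 2. Modular polynomials and magic sets

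Let $\mathscr R=\mathbf Z_m^l$ with $m\ge 2$, and let $r$ be the number of distinct primes dividing $m$. A polynomial $P$ over $\mathscr R$ is an $l$-tuple of polynomials modulo $m$. Its inputs come from $\{0,1\}^n$ unless stated otherwise. The degree bound $d$ is always at least 1.

A set $J\subseteq[n]$ is a *magic set* for $P$ if every value of $P$ is attained at an input supported in $J$. We study two constants, in which $P$ ranges over all polynomials of degree at most $d$ in any number of variables.

- $c(\mathscr R,d)$ is the least $c$ such that each value of each $P$ is attained at an input of weight at most $c$.
- $s(\mathscr R,d)$ is the least $s$ such that each $P$ has a magic set of size at most $s$.

Magic sets were introduced by Chattopadhyay, Gavaldà, Hansen and Thérien [5] to learn read-constant polynomials from membership queries. Their learner searches through the candidates for a magic set, so $s(\mathscr R,d)$ enters the exponent of its running time.

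## 3. What was known

- Péladeau and Thérien [9] proved that $c(\mathscr R,d)$ is finite. Choosing one light input for each value gives $s(\mathscr R,d)\le m^l\,c(\mathscr R,d)$.
- Building on Tardos and Barrington [10], the authors of [5] bound both constants by $\gamma^{d^{r-1}}$, for a constant $\gamma=\gamma(m,l)$.
- In degree one, ranges are translates of sets of subset sums. Alon, Linial and Meshulam [1] proved that, for a fixed prime $p$, the subset sums of a union of $O(\log l)$ bases cover $\mathbf Z_p^l$. Section 12 explains the connection.
- E. Chattopadhyay, Goodman and Gurumukhani [6] reduce the number of inputs of a polynomial map over $\mathbf F_2$ by passing to affine subspaces. Such a subspace may involve every original variable, so it does not give a magic set.
- Blatter, Draisma and Rupniewski [4] show that restriction-closed properties of tensors over a finite field are decided on boundedly many coordinates. Their theorem gives no explicit bound.

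## 4. Our results

The first theorem limits how small magic sets can be made.

**Theorem 1.** *Let $t$ be an integer with $1\le t\le\max(d,\,d^r/m)$, and let $l\ge 4dt$. Then*
$$s(\mathbf Z_m^l,d)\ \ge\ \frac l2\left(\frac{t\,l}{8d}\right)^{d-1}.$$
*In particular, $s(\mathbf Z_m^l,d)\ge (l/8)^d$ whenever $l\ge4d^2$.*

Modulo 2 this example is optimal, up to the constant in the base.

**Theorem 2.** *Let $P:\mathbf F_q^n\to\mathbf F_q^l$ have degree at most $d$, with inputs ranging over the whole field. There is a set $J$ of at most $(14l)^d$ variables such that every value of $P$ is attained at an input supported in $J$. Hence, for $l\ge 4d^2$,*
$$(l/8)^d\ \le\ s(\mathbf Z_2^l,d)\ \le\ (14l)^d .$$

The exponential dependence on $l$ can be removed for every modulus.

**Theorem 3.** *Fix $m$ and $d$, and put $\alpha=1+d+\dots+d^{r-1}$. For $l\ge2$,*
$$s(\mathbf Z_m^l,d)\ \le\ l^{\,2\alpha+(d-1)\alpha^2}\cdot 2^{O(\sqrt{\log l})}.$$
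*In particular, if $m$ is a prime power, then $\Omega(l^d)\le s(\mathbf Z_m^l,d)\le l^{d+1+o(1)}$.*

Remarks:

- For fixed $d$ and a fixed prime power $m$, one value costs only $O(l)$ variables (Lemma 6). Attaining all values at once can therefore cost a factor $\Omega(l^{d-1})$ more.
- When $r\ge2$, we may take $t=\lfloor d^r/m\rfloor$ for large $d$. Theorem 1 then rules out any bound $(Cl)^d$ with $C$ depending only on $m$.
- The upper bounds hold for *every* inclusion-minimal magic set.

## 5. Notation

- $\chi_B$ is the characteristic vector of $B$, and $x\oplus\chi_B$ is $x$ with the coordinates in $B$ flipped.
- A *fibre* of $P$ is a nonempty set of the form $P^{-1}(v)$.
- A coordinate is *constant* on a set of inputs if all these inputs agree in it.

An integer-valued function on $\{0,1\}^n$ has integer coefficients in its multilinear expansion, so it can be reduced modulo any number. If $q$ is a power of the prime $p$, then for every integer $y$,
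$$\binom{y-1}{q-1}\equiv\begin{cases}1&\text{if } q\mid y\\ 0&\text{otherwise}\end{cases}\pmod p.\tag{1}$$
This is clear for $1\le y\le q$. The left side has period $q$ modulo $p$, because $(1+X)^q\equiv 1+X^q$.

## 6. Polynomials with large magic sets

The example is an addressing function whose output certifies the address. To certify many address bits with few outputs, we use the polynomials for OR of Barrington, Beigel and Rudich [3].

**Lemma 4 ([3]).** *If $t\le\max(d,d^r/m)$, there is a polynomial $Q$ over $\mathbf Z_m$ in $t$ variables, of degree at most $d$, that vanishes exactly at the input $0$.*

*Proof.* If $t\le d$, take $1-\prod_j(1-y_j)$. Otherwise, for each prime $p\mid m$, let $q_p$ be the largest power of $p$ not exceeding $d+1$. Then $\prod_p q_p>d^r/m\ge t$. Put
$$Q(y)=\sum_{p\mid m}\frac mp\left(1-\binom{y_1+\dots+y_t-1}{q_p-1}\right).$$
The summands lie in subgroups of $\mathbf Z_m$ of distinct prime orders. By (1), $Q(y)=0$ exactly when every $q_p$ divides the weight of $y$. This happens only at $y=0$. ∎

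*Proof of Theorem 1.* Put $u=\lfloor l/(4d)\rfloor$ and $w=l-(d-1)(u+t)$. Then $u\ge t$, $u\ge l/(8d)$ and $w\ge l/2$.

The variables are of two kinds.

- The *address* consists of $d-1$ Boolean matrices $A^1,\dots,A^{d-1}$, each with $u$ rows and $t$ columns.
- For each tuple $e=(e_1,\dots,e_{d-1})$ of matrix positions there is a *data* vector $x_e\in\{0,1\}^w$.

For each matrix, $P$ outputs the $u$ values of $Q$ on its rows and its $t$ column sums. The remaining $w$ outputs are
$$\sum_e A^1_{e_1}\cdots A^{d-1}_{e_{d-1}}\,x_e\ \in\ \mathbf Z_m^w. \tag{2}$$
Thus $P$ has $l$ outputs and degree at most $d$.

Let $E$ be a matrix with a single 1, and suppose that a matrix $A$ produces the same $u+t$ outputs as $E$. The values of $Q$ show that $A$ is zero outside the row containing this 1. The column sums then determine that row, so $A=E$.

Fix $e$. Take an input in which each $A^j$ has its single 1 at $e_j$, and $x_e$ is all ones. Every input with the same value has the same address. By (2), it also has $x_e$ all ones. So every magic set contains all $w(ut)^{d-1}$ data variables. ∎

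The number of monomials depends only on $m$, $l$ and $d$. Padded with unused variables, the example is therefore read-constant in the sense of [5].

## 7. A matching bound over fields

We need two facts.

**Warning's theorem [11].** *If $L$ equations of degree at most $d$ have a common solution in $\mathbf F_q^N$, then their solutions make up at least a fraction $q^{-dL}$ of $\mathbf F_q^N$.*

**Sampling.** *Let $E\subseteq\mathbf F_q^k$ be nonempty, and let $F\subseteq\mathbf F_q^N$ have density $\mu>0$. A uniformly random affine map $Y:\mathbf F_q^k\to\mathbf F_q^N$ satisfies $Y(E)\cap F=\emptyset$ with probability at most $1/(\mu|E|)$.*

The second fact is Chebyshev's inequality, since the values of $Y$ are uniform and pairwise independent.

As in [6], we begin by restricting $P$ to a small affine subspace. We then show that the restricted polynomial carries much information about each needed variable, although it has few coefficients.

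*Proof of Theorem 2.* Take an inclusion-minimal set $J$ on which $P$ attains its range, and set the other variables to zero. We may then assume $J=[n]$. By minimality, for each $i$ there is a value $v_i$ whose fibre $F_i$ lies in $\{x: x_i\ne0\}$. Each $F_i$ has density at least $q^{-dl}$.

Put $k=3dl+1$ and $M=\binom{k+d}{d}$. The image of a random affine map $\mathbf F_q^k\to\mathbf F_q^n$ misses $F_i$ with probability at most $q^{dl-k}\le1/2$. Fix an affine map $Y$ and a set $I$ with $|I|\ge n/2$, such that the image of $Y$ meets $F_i$ for all $i\in I$.

Let $Y'$ be a uniformly random affine map between the same spaces. Let $\pi$ be the probability that $P\circ Y'=P\circ Y$ as formal polynomials. We bound $\pi$ from both sides.

*From below.* Comparing coefficients gives $lM$ equations of degree at most $d$ in the coefficients of $Y'$. They have the solution $Y'=Y$, so $\pi\ge q^{-dlM}$.

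*From above.* For $i\in I$, the set $E_i=\{a\in\mathbf F_q^k:P(Y(a))=v_i\}$ is nonempty. By Warning's theorem, $|E_i|\ge q^{k-dl}=q^{2dl+1}$.

If $P\circ Y'=P\circ Y$, then $Y'(E_i)\subseteq F_i$, so the coordinate function $Y'_i$ has no zero on $E_i$. By sampling with $N=1$ and $F=\{0\}$, this has probability at most $q^{-2dl}$. The coordinate functions of $Y'$ are independent, so
$$\pi\le q^{-2dl|I|}\le q^{-dln}.$$

Comparing the two bounds gives $n\le M\le (e(3l+2))^d\le(14l)^d$. For $q=2$ the inputs are Boolean, and Theorem 1 supplies the lower bound. ∎

## 8. A difficulty

For $m\ne2$, a random affine map leaves the Boolean cube, so the preceding proof does not apply. We need a substitute that stays inside the cube, has small linear dimension and meets many fibres. We build it from a local property of fibres that holds for every modulus.

## 9. Structural properties of fibres

**Lemma 5.** *Let $P$ over $\mathscr R$ have degree at most $d$. For every input $x$ and every set $T$ of more than $c(\mathscr R,d)$ coordinates, there is a nonempty $B\subseteq T$ with $P(x\oplus\chi_B)=P(x)$.*

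*Proof.* The polynomial $y\mapsto P(x\oplus\chi_T\oplus y)$ on $\{0,1\}^T$ has degree at most $d$. It takes the value $P(x)$ at the all-ones input, hence also at some $y$ of weight less than $|T|$. Let $B$ be the set of zeros of $y$. ∎

Call a nonempty set $F\subseteq\{0,1\}^V$ *$c$-loose* if the following holds. Whenever some coordinates are fixed consistently with a member of $F$, at most $c$ of the other coordinates are constant on the surviving members.

A consistent fixing preserves looseness. By Lemma 5, every fibre is $c(\mathscr R,d)$-loose.

We also need the dependence of $c$ on $l$. The prime power case below is classical (see [2]), and the induction follows the method of [10].

**Lemma 6.** *If $q$ is a prime power, then $c(\mathbf Z_q^l,d)\le dl(q-1)$. For fixed $m$ and $d$, we have $c(\mathbf Z_m^l,d)=O(l^\alpha)$, where $\alpha=1+d+\dots+d^{r-1}$.*

*Proof.* It suffices to bound the number $N$ of variables of a polynomial $Q$ of degree at most $d$ that vanishes exactly at $0$. Indeed, if $x$ has minimum weight in a fibre of $P$, then $P(x-y)-P(x)$ is such a polynomial in the variables $y$ indexed by the support of $x$.

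Let $q$ be a power of $p$, and lift the components $Q_j$ of $Q$ to the integers. By (1), the product $\prod_{j}\binom{Q_j-1}{q-1}$ is the indicator of the input $0$ modulo $p$. This indicator has degree $N$, so $N\le dl(q-1)$.

Now write $m=qm'$, with $q$ a prime power coprime to $m'>1$. Put $k=c(\mathbf Z_{m'}^l,d)+1$. Suppose that the variables contain $k$ disjoint groups, each of size $dqlk^{d-1}$.

We choose a nonempty subset $B_j$ of the $j$th group, for $j=1,\dots,k$ in turn. For $z$ supported on the $j$th group, consider
$$Q\Big(z+\sum_{i<j}y_i\chi_{B_i}\Big)-Q\Big(\sum_{i<j}y_i\chi_{B_i}\Big).$$
This has degree at most $d-1$ in $y$, so it has at most $k^{d-1}$ coefficients. Each coefficient is a polynomial in $z$ of degree at most $d$ that vanishes at $0$. By the prime power case and Lemma 5, all of them vanish modulo $q$ at some nonzero $z=\chi_{B_j}$.

It follows that $Q(\sum_j y_j\chi_{B_j})$ vanishes modulo $q$ for every $y\in\{0,1\}^k$. By Lemma 5 it also vanishes modulo $m'$ at some nonzero $y$, a contradiction. Hence $N<dqlk^d$, and the claim follows by induction on $r$. ∎

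## 10. Boxes that meet many fibres

Let $V=V_1\cup\dots\cup V_b$ be a partition, and let $A_j\subseteq\{0,1\}^{V_j}$ for each $j$. We call $A_1\times\dots\times A_b$ a *box*, and $\sum_j|A_j|$ its *width*.

We split the variables into many parts and try few assignments on each, an idea familiar from constructions of universal sets [8]. The point here is that looseness alone makes this work, with width nearly linear in $c$.

**Lemma 7.** *Let $c\ge1$ and $n\ge3$ be integers, and let $|V|\le n$. Put*
$$k=1+\Big\lceil\sqrt{\log_2(24c\ln n)}\Big\rceil,\qquad W(c,n)=8ck^24^k\ln n .$$
*For any finite list of $c$-loose subsets of $\{0,1\}^V$, some box of width at most $W(c,n)$ meets at least half of them.*

*Proof.* Put $\lambda=2^{k+1}c$. We build a random box in rounds.

- While $\nu\ge\lambda$ coordinates remain, choose $h=\lfloor\nu/\lambda\rfloor$ of them uniformly, in random order, as the next part. Give this part $k^22^k$ independent uniform assignments.
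- When fewer than $\lambda$ coordinates remain, make each of them a part with both assignments.

Each round removes at least a fraction $1/(2\lambda)$ of the remaining coordinates and leaves at least one. So there are at most $2\lambda\ln n$ rounds. The width is at most $2\lambda k^22^k\ln n+2\lambda\le W(c,n)$.

It suffices to show that the box meets a fixed $c$-loose set $F$ with probability at least $1/2$. In each round, select the first listed assignment that, together with the earlier selections, extends to a member of $F$. The round *fails* if there is none. If no round fails, the box meets $F$.

Condition on the earlier rounds, none of which failed. Let $H$ be the next part. For the analysis, assign the coordinates of $H$ in order, as follows. If the current coordinate is constant on the surviving members of $F$, give it that value and call the step *forced*. Otherwise toss a fair coin. The result always extends to a member of $F$.

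Given the previous steps, the next coordinate is uniform among at least $\nu/2$ coordinates. So each step is forced with conditional probability at most $2c/\nu$. Over the choice of $H$ and the coins,
$$\Pr[\text{at least $k$ steps are forced}]\le\binom hk\Big(\frac{2c}{\nu}\Big)^k\le\Big(\frac{2c}{\lambda}\Big)^k=2^{-k^2}.$$

Call the ordered part $H$ *good* if, over the coins alone, fewer than $k$ steps are forced with probability at least $1/2$. By Markov's inequality, $H$ is good except with probability $2\cdot2^{-k^2}$.

For fixed $H$, each outcome with fewer than $k$ forced steps has probability at most $2^{k-1-h}$. A good $H$ therefore has at least $2^{h-k}$ extendable assignments. The listed assignments miss all of these with probability at most $(1-2^{-k})^{k^22^k}\le2^{-k^2}$.

Thus a round fails with probability at most $3\cdot2^{-k^2}$. Some round fails with probability at most
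$$3\cdot2^{-k^2}\cdot2\lambda\ln n=12c\,2^{k-k^2}\ln n\le\tfrac12,$$
because $k^2-k\ge(k-1)^2\ge\log_2(24c\ln n)$. ∎

## 11. The bound for every modulus

We reduce the task of preserving all values of a polynomial to that of preserving one value of a polynomial over a larger ring.

**Proposition 8.** *Let $c=c(\mathscr R,d)$. Suppose that a polynomial over $\mathscr R$ of degree at most $d$ has an inclusion-minimal magic set of size $n\ge4c$. Then*
$$n\le 20\,c\cdot c(\mathscr R^M,d),\qquad\text{where } M=\big\lfloor (W(c,n)+1)^{d-1}\big\rfloor .$$

*Proof.* As before, assume that the magic set is $[n]$. For each $i$, choose a value $v_i$ whose fibre $F_i$ lies in $\{x:x_i=1\}$. Put $g=\lfloor n/(4c)\rfloor$.

*Step 1: a common assignment on $g$ variables.* Choose distinct $i_1,\dots,i_g$ uniformly at random, and let $Z$ be their set. Starting from $F_{i_1}$, fix $x_{i_1},\dots,x_{i_g}$ to 1 in turn.

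The first fixing removes nothing. A later one empties the set only if its coordinate is constant. By looseness, this has conditional probability at most $c/(n-g)\le 2c/n$. So the set survives with probability at least $1-2cg/n\ge1/2$.

Given $Z$, the index $i_1$ is uniform in $Z$. We can therefore fix $Z$ so that, with $V=[n]\setminus Z$, the set
$$F_i'=\{w\in\{0,1\}^V:(w,\mathbf 1)\in F_i\}$$
is nonempty for at least $g/2$ indices $i\in Z$. Here $\mathbf 1$ is the all-ones assignment to $Z$.

*Step 2: a common box for the other variables.* The nonempty sets $F'_i$ are $c$-loose. By Lemma 7, there are a box $U=A_1\times\dots\times A_b$ of width at most $W(c,n)$ and a set $T\subseteq Z$ with $|T|\ge g/4$, such that $U$ contains a point $w^{(i)}\in F'_i$ for every $i\in T$.

*Step 3: few equations control $P$ on the box.* For each $j$ and $a\in A_j$, let $y_{j,a}$ indicate that the $j$th component of $w\in U$ equals $a$. On $U$, each coordinate of $w$ is a linear form in these indicators:
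$$w_v=\sum_{a\in A_j}a_v\,y_{j,a}\qquad(v\in V_j).$$
A monomial of $P$ that involves $Z$ has at most $d-1$ variables in $V$. Substituting the linear forms gives
$$P(w,z)=P(w,0)+\sum_\mu Q_\mu(z)\,\mu(y)\qquad(w\in U,\ z\in\{0,1\}^Z).\tag{3}$$
Here $\mu$ ranges over the monomials in $y$ of degree at most $d-1$, of which there are at most $M$. Each $Q_\mu$ has degree at most $d$. We regard $Q=(Q_\mu)_\mu$ as a single polynomial over $\mathscr R^M$, padded with zeros if necessary.

*Step 4: removing a needed variable.* Suppose that $|T|>c(\mathscr R^M,d)$. Lemma 5 gives a nonempty $B\subseteq T$ with $Q(\mathbf 1-\chi_B)=Q(\mathbf 1)$. Take any $i\in B$. By (3),
$$P(w^{(i)},\mathbf 1-\chi_B)=P(w^{(i)},\mathbf 1)=v_i .$$
The input on the left has $x_i=0$, contrary to the choice of $v_i$.

Hence $g\le4c(\mathscr R^M,d)$. Since $c(\mathscr R^M,d)\ge 1$, we obtain $n<4c(g+1)\le20c\cdot c(\mathscr R^M,d)$. ∎

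*Proof of Theorem 3.* Let $n$ be the size of a minimal magic set. By Lemma 6, $c=O(l^\alpha)$, so we may assume $n\ge4c$. Proposition 8 and Lemma 6 give
$$n=O\big(l^{\alpha}(lM)^\alpha\big)=O\big(l^{2\alpha}\,W(c,n)^{(d-1)\alpha}\big).\tag{4}$$
Since $W(c,n)=O((c\ln n)^2)$, we have $n\le(l\ln n)^{O(1)}$, and therefore $\ln n=O(\log l)$. The definition of $W$ now gives $W(c,n)\le l^\alpha\,2^{O(\sqrt{\log l})}$. Substituting this into (4) proves the bound.

For a prime power $m$ we have $\alpha=1$, so the exponent is $d+1$. The lower bound is Theorem 1. ∎

## 12. Two further uses of magic sets

The authors of [5] ask whether magic sets have other applications. A polynomial bound lets us count ranges, a task for which the bound $m^lc$ gives nothing.

**Corollary 9.** *Fix $m$ and $d$. There is a polynomial $p(l)$ such that at most $2^{p(l)}$ subsets of $\mathbf Z_m^l$ are ranges of polynomials of degree at most $d$, in any number of Boolean variables. Moreover, some two-colouring of $\mathbf Z_m^l$ is nonconstant on every such range with at least $p(l)+2$ elements.*

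*Proof.* Every range belongs to a polynomial in $s=s(\mathbf Z_m^l,d)$ variables. There are at most $m^{l(s+1)^d}$ such polynomials, so Theorem 3 gives the first claim. A random colouring is constant on a given set of at least $p(l)+2$ elements with probability at most $2^{-p(l)-1}$. A union bound gives the second claim. ∎

Over $\mathbf F_2$, the input reduction of [6] was developed for counting arguments of this kind.

The second use concerns the additive basis conjecture of Jaeger, Linial, Payan and Tarsi [7]. For a prime $p$, it asserts that for some $k=k(p)$ the subset sums of the multiset union of any $k$ bases cover $\mathbf Z_p^l$, whatever $l$ is.

**Proposition 10.** *If $s(\mathbf Z_p^l,d)=O(l^d)$ for some fixed $d$, then the additive basis conjecture holds for $p$.*

*Proof.* Take a linear form $\Lambda$ over $\mathbf Z_p^w$ in $s(\mathbf Z_p^w,1)$ variables, all of which are needed to attain its range. In (2), replace $x_e$ by $\Lambda(x_e)$, with fresh variables for each $e$. The proof of Theorem 1 then gives
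$$s(\mathbf Z_p^l,d)\ge\Omega(l^{d-1})\cdot s(\mathbf Z_p^{\lceil l/2\rceil},1).$$
So the hypothesis implies $s(\mathbf Z_p^l,1)\le Cl$ for some constant $C$ and all $l$.

Take $k>C$ bases. Let $S$ be the set of their subset sums, and let $H=\{v:S+v=S\}$ have codimension $l'$. Suppose that $l'>0$. Consider the linear form over $\mathbf Z_p^l/H$ whose coefficients are the images of the $kl$ basis vectors. Its range $S/H$ is fixed by no nonzero translation.

The coefficient of a variable outside a magic set translates the range into itself, so it is zero. Each basis contributes at least $l'$ nonzero coefficients. Hence $kl'\le Cl'$, a contradiction. Thus $H=\mathbf Z_p^l$, and so $S=\mathbf Z_p^l$. ∎

## 13. Conclusion

New results:

- For every modulus and $l\ge4d^2$, magic sets may need $(l/8)^d$ variables. Modulo 2, at most $(14l)^d$ are needed.
- For fixed $m$ and $d$, there are always magic sets of size polynomial in $l$. For prime powers the exponent lies between $d$ and $d+1$.

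Questions left open:

- Is the exponent $d$ for every prime power? For $m\neq2$ our bounds differ by a factor $l^{1+o(1)}$.
- What is the exponent when $m$ has several prime divisors? The gap in our bounds is much wider there. Any improvement of Lemma 6 carries over through Proposition 8.

## References

1. N. Alon, N. Linial, R. Meshulam. Additive bases of vector spaces over prime fields. *J. Combin. Theory Ser. A* 57, 1991.
2. R. C. Baker, W. M. Schmidt. Diophantine problems in variables restricted to the values 0 and 1. *J. Number Theory* 12, 1980.
3. D. A. M. Barrington, R. Beigel, S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity* 4, 1994.
4. A. Blatter, J. Draisma, F. Rupniewski. A tensor restriction theorem over finite fields. arXiv:2211.12319.
5. A. Chattopadhyay, R. Gavaldà, K. A. Hansen, D. Thérien. Learning read-constant polynomials of constant degree modulo composites. CSR 2011.
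6. E. Chattopadhyay, J. Goodman, M. Gurumukhani. Extractors for polynomial sources over $\mathbf F_2$. ITCS 2024.
7. F. Jaeger, N. Linial, C. Payan, M. Tarsi. Group connectivity of graphs: a nonhomogeneous analogue of nowhere-zero flow properties. *J. Combin. Theory Ser. B* 56, 1992.
8. M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
9. P. Péladeau, D. Thérien. Sur les langages reconnus par des groupes nilpotents. *C. R. Acad. Sci. Paris Sér. I* 306, 1988.
10. G. Tardos, D. A. M. Barrington. A lower bound on the MOD 6 degree of the OR function. *Computational Complexity* 7, 1998.
11. E. Warning. Bemerkung zur vorstehenden Arbeit von Herrn Chevalley. *Abh. Math. Sem. Univ. Hamburg* 11, 1935.
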